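\documentclass[12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\phi{\varphi}
\def\epsilon{\varepsilon}

\begin{document}

\title[Nowhere Lipschitz minimum time functions]{Nowhere Lipschitz minimum time functions\\ for H\"ormander systems\\ with a nearly round control set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\alpha\in\,]0,1]$ we construct, in a Euclidean space of large dimension, a driftless control system and a closed target whose minimum time function is not $\alpha$-H\"older continuous on any nonempty open subset of the complement of the target. The vector fields are polynomial and satisfy H\"ormander's condition. The control set is symmetric, smooth and uniformly convex, and it can be taken arbitrarily $C^3$-close to the Euclidean ball. Hence no partial Lipschitz regularity theorem, in the sense of either measure or category, holds for this class of systems and general closed targets. The same phenomenon occurs for the distance from a closed set in a sub-Finsler Carnot group. The construction does not cover the Euclidean ball itself.
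\end{abstract}

\maketitle

\section{Introduction}

Consider smooth vector fields $f_1,\ldots,f_m$ on $\R^n$ and a compact convex set $\mathcal B\subset\R^m$, symmetric about the origin and with nonempty interior. The state equation is
\begin{equation}\label{eq:state}
y'(t)=\sum_{i=1}^m u_i(t)f_i(y(t)),\qquad u(t)\in\mathcal B\quad\text{for a.e. }t\ge0,
\end{equation}
with measurable controls $u$. For a nonempty closed target $\mathcal K\subset\R^n$, the \textit{minimum time function} is
$$
\mathcal T_{\mathcal K}(x)=\inf\{t\ge 0\,|\,y\text{ solves \eqref{eq:state}},\ y(0)=x,\ y(t)\in\mathcal K\}.
$$
Under H\"ormander's bracket generating condition, $\mathcal T_{\mathcal K}$ is finite and locally H\"older continuous, with an exponent determined by the length of the brackets involved \cite{NSW}. Singular optimal trajectories may destroy Lipschitz continuity at some points. The question is then whether $\mathcal T_{\mathcal K}$ is Lipschitz continuous near most points.

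Albano, Basco and Cannarsa \cite{ABC} studied this question for arbitrary closed targets, real-analytic vector fields and $\mathcal B$ equal to the Euclidean ball. They proved that the exceptional set is empty for $n=2$ and negligible for $n=3$, and they asked what happens in higher dimension.

In this paper we show that, after an arbitrarily small perturbation of the ball, the exceptional set can be the whole complement of the target. Given $\alpha\in\,]0,1]$, we find polynomial H\"ormander vector fields on some $\R^n$, a symmetric, smooth and uniformly convex set $\mathcal B$ as $C^3$-close to the ball as we wish, and a nonempty bounded open set $O$ with the following property: \emph{the minimum time needed to leave $O$ is not $\alpha$-H\"older continuous near any point of $O$} (Theorem \ref{t:main}). In particular, there is no H\"older exponent which holds on a dense open set for all such systems.

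Two restrictions should be kept in mind. The dimension $n$ is large and depends on $\alpha$. Moreover, $\mathcal B$ is not an ellipsoid, so the question of \cite{ABC} is not decided here for sub-Riemannian systems. What the example shows is that analyticity of the vector fields, H\"ormander's condition, symmetry and uniform convexity do not together force even one point of Lipschitz regularity.

The positive results available in arbitrary dimension restrict either the system or the target. Semiconcavity holds in the absence of singular minimizers \cite{CR}, and Lipschitz continuity in the absence of minimizers satisfying the Goh condition \cite{AL}. If the target is a point, the sub-Riemannian distance is smooth on a dense open set. This theorem is due to Agrachev \cite{A}, after Rifford and Tr\'elat \cite{RT}, and Barilari and Boarotto \cite{BB} extended it to affine systems with quadratic cost. The exceptional set is negligible for smooth targets in the sub-Riemannian case \cite{ACS1,ACS2}, and for targets with an interior sphere property in a wider class of systems \cite{N}.

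In the negative direction, the counterexample of Lerario, Rizzi and Tiberio \cite{LRT} to the Sard conjecture provides an open set of endpoints of singular curves. Outside a null set of endpoints, however, those curves are not minimizing. Tran and Yu \cite{TY} have constructed nowhere differentiable viscosity solutions for a bounded, nonconvex Hamiltonian. The difficulty in our setting is that a uniformly convex control set has a regularizing effect along every nonsingular optimal trajectory.

Our approach is to build a finite-dimensional family of classical solutions of the eikonal equation in which \emph{every} characteristic carries a whole line of adjoint vectors. Maximizing along such a line produces a steep valley, which can be cut into a given solution by taking a minimum. The gradient of the new solution still comes from the same family. The operation can therefore be repeated anywhere, and Baire's theorem completes the argument.

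Several tools are borrowed. The max-min formulas are of Lasry--Lions type \cite{LL}, and the use of category is familiar from implicit differential equations \cite{DM}. Hakavuori \cite{H} made the trajectories of a polynomial differential equation singular by lifting them to a larger space. Composing shears to obtain new infinitesimal transformations is the idea behind Anders\'en--Lempert theory \cite{AnL}.

Section \ref{s:2} fixes the notation. In Section \ref{s:3} we state our assumptions on the family of solutions and derive from it a class of minimum time functions. In Section \ref{s:4} we prove that the generic element of this class is nowhere $\alpha$-H\"older continuous. Section \ref{s:5} is devoted to an auxiliary linear system, which is used in Section \ref{s:6} to verify the assumptions.

\section{Preliminaries}\label{s:2}

The support function of $\mathcal B$ and the Hamiltonian are
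$$
N(h)=\max_{u\in\mathcal B}u\cdot h,\qquad H(x,p)=N\big(f_1(x)\cdot p,\ldots,f_m(x)\cdot p\big).
$$
Thus $N$ is a norm and $H(x,-p)=H(x,p)$.

\begin{definition}
The control set $\mathcal B$ is regular if, away from the origin, $N$ is of class $C^\infty$ and $N^2$ has positive definite Hessian. Equivalently, $\partial\mathcal B$ is smooth and has positive principal curvatures.
\end{definition}

H\"older and Lipschitz continuity always refer to the Euclidean distance. As in \cite{ABC}, $\sing\supp_{Lip}\mathcal T_{\mathcal K}$ denotes the set of points of $\R^n\setminus\mathcal K$ having no neighborhood on which $\mathcal T_{\mathcal K}$ is Lipschitz continuous.

H\"ormander's condition means that the $f_i$ and their iterated brackets span $\R^n$ at every point. It implies that any two points are joined by a trajectory with piecewise constant control. Consequently, two smooth functions having the same derivatives along all the $f_i$ differ by a constant.

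The following standard fact will allow us to obtain H\"ormander's condition without computing brackets.

\begin{lemma}\label{l:orbit}
Let $\tilde f_1,\ldots,\tilde f_m$ be polynomial vector fields on $\R^l$ whose $j$-th components depend only on the first $j-1$ variables, for every $j$. Then there are an integer $n$, polynomial vector fields $f_1,\ldots,f_m$ on $\R^n$ and a polynomial immersion $\Pi:\R^n\to\R^l$ such that
$$
\Pi(0)=0,\qquad d\Pi(f_i)=\tilde f_i\circ\Pi.
$$
The $f_i$ satisfy H\"ormander's condition and generate a nilpotent Lie algebra of complete vector fields.
\end{lemma}

\begin{proof}
Give the variables positive integer weights, increasing so fast that each $\tilde f_i$ lowers the weighted degree of polynomials. The $\tilde f_i$ then generate a finite-dimensional nilpotent Lie algebra, and the corresponding simply connected group acts polynomially on $\R^l$. The stabilizer of $0$ is an algebraic subgroup of a unipotent group, hence it is connected. A Malcev basis passing through its Lie algebra identifies the quotient with some $\R^n$, on which the action is polynomial and transitive \cite[Section 1.2]{CG}. Let $f_i$ be the induced vector fields and $\Pi$ the orbit map.
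\end{proof}

\section{Families of solutions and sheets}\label{s:3}

In this section and the next one, $\mathcal B$ is regular and $k\ge2$ is an integer. We are given a smooth function
\begin{equation}\label{eq:U}
U(x,a)=V(x,\theta)+F(x)\cdot\xi-\tfrac12\Psi(x)\xi\cdot\xi,\qquad a=(\theta,\xi)\in\R^{d_1}\times\R^{d_2},
\end{equation}
where $\Psi(x)$ is a symmetric matrix and $U(0,\cdot)=0$. We are also given a number $\delta>0$ and a smooth vector-valued map of the form
$$
e(x,a)=e_0(x,\theta)+e_1(x)\xi,\qquad e(0,0)=0.
$$
Set $\mathcal G=\{(x,a)\,|\ |\theta|<1,\ |e(x,a)|<\delta\}$. Our assumptions are the following.

\medskip
\noindent{\bf (H1)} $H(x,\nabla_xU(x,a))=1$ for every $(x,a)\in\mathcal G$.

\medskip
\noindent{\bf (H2)} The vectors $\nabla_xU(0,a)$, with $(0,a)\in\mathcal G$, span $\R^n$.

\medskip
\noindent{\bf (H3)} For every $(x_1,a_1)\in\mathcal G$ with $|x_1|<1$, there are $\nu\in\R^{d_2}$ and $C>0$ such that, for $|x|\le1$,
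\begin{equation}\label{eq:flat}
|e_1(x)\nu|\le C\rho(x)^k,\qquad |(\Psi(x)-\Psi(x_1))\nu\cdot\nu|\le C\rho(x)^{2k+1},
\end{equation}
where
$$
\rho(x)=|\nabla_aU(x,a_1)-\nabla_aU(x_1,a_1)|.
$$
Moreover, there are a smooth curve $c$ with $c(0)=x_1$ and a vector $Y$ with $Y\cdot\nu=1$ such that
\begin{equation}\label{eq:curve}
V(c(s),\cdot)=V(x_1,\cdot),\quad \Psi(c(s))=\Psi(x_1),\quad F(c(s))=F(x_1)+sY.
\end{equation}

\medskip
We identify $\nu$ with $(0,\nu)$. Notice that $-U$ satisfies the same assumptions, with the same $\mathcal G$.

\begin{remark}
By {\bf (H3)}, the points $(x_1,a_1+\lambda\nu)$, $\lambda\in\R$, all lie in $\mathcal G$, and the vectors $\nabla_xU(x_1,a_1+\lambda\nu)$ fill a line in $\{H(x_1,\cdot)=1\}$. This is the line of adjoint vectors mentioned in the Introduction.
\end{remark}

Multiplying $V$ by a cutoff function of $\theta$ equal to $1$ for $|\theta|\le2$, we may suppose that $V$ vanishes for large $|\theta|$. This does not affect the assumptions. Since $U(0,\cdot)=0$, we can fix an open ball $\Omega$ centered at $0$, of radius less than $1$, such that
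$$
\|\nabla^2_aU(x,a)\|\le\tfrac14\qquad\text{for all $a$ and all $x$ near }\bar\Omega.
$$
We shall reduce $\Omega$ once, in Lemma \ref{l:start}.

Given a sign $\pm$, a base point $\bar x\in\bar\Omega$ and a number $\sigma\ge1$, put
\begin{equation}\label{eq:W}
W(x,b)=\min_a\Big\{\pm\big(U(x,a)-U(\bar x,a)\big)+\frac\sigma2|a-b|^2\Big\}.
\end{equation}
The Hessian in $a$ of the expression in braces lies between $\sigma/2$ and $2\sigma$. Hence the minimizer $a(x,b)$ is unique and smooth, and
\begin{equation}\label{eq:dW}
\nabla_xW=\pm\nabla_xU(x,a(x,b)),\qquad \nabla_bW=\sigma(b-a(x,b)).
\end{equation}
The minimizations in $\theta$ and $\xi$ are independent, and the second one is quadratic. So, for $\nu\in\R^{d_2}$, the function $\lambda\mapsto W(x,b+\lambda\nu)$ is a polynomial of degree at most two.

\begin{definition}[Sheets]
A sheet is a pair $(D,\phi)$, where $D\subset\bar\Omega$ is compact and
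\begin{equation}\label{eq:sheet}
\phi(x)=\max_{\lambda\in\R}\Big\{W(x,b+\lambda\nu)-\frac M2\lambda^2-g(\lambda)\Big\}.
\end{equation}
Here $W$ is any function of the form \eqref{eq:W}, $b\in\R^{d_1+d_2}$, $\nu\in\R^{d_2}$, $M>0$, and $g$ is convex and piecewise affine. We require that, for every $x\in D$,
\begin{itemize}
\item[$(A)$] $\Gamma(x):=M-\partial_\lambda^2W(x,b+\lambda\nu)>0$;
\item[$(B)$] $(x,a_\phi(x))\in\mathcal G$, where $a_\phi(x)=a(x,b+\lambda(x)\nu)$ and $\lambda(x)$ is the maximizer in \eqref{eq:sheet}.
\end{itemize}
The sign of the sheet is the sign chosen in \eqref{eq:W}.
\end{definition}

By $(A)$, the maximizer is unique and continuous near $D$. Thus $\phi$ is of class $C^1$ near $D$, with $\nabla\phi=\pm\nabla_xU(x,a_\phi(x))$. By $(B)$ and {\bf (H1)}, it solves $H(x,\nabla\phi)=1$ there.

\begin{definition}
We denote by $\mathcal S$ the set of functions $v:\bar\Omega\to\R$ for which there are finitely many sheets $(D_j,\phi_j)$, with $\bigcup_jD_j=\bar\Omega$, such that
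\begin{equation}\label{eq:S}
v(x)=\min\{\phi_j(x)\,|\,x\in D_j\},\qquad \phi_j>v\ \text{ on }\partial D_j.
\end{equation}
Here $\partial D_j$ is the boundary relative to $\bar\Omega$.
\end{definition}

Near any point $x$, such a function $v$ is the minimum of those $\phi_j$ for which $x\in D_j$ and $\phi_j(x)=v(x)$. In particular, it is locally Lipschitz continuous. Let $\bar{\mathcal S}$ be the closure of $\mathcal S$ in $C(\bar\Omega)$.

\begin{lemma}\label{l:start}
If $\Omega$ is small enough, there is $v_0\in\mathcal S$ with $v_0(0)>0$ and $v_0<0$ on $\partial\Omega$.
\end{lemma}

\begin{proof}
By {\bf (H2)}, choose $(0,b_j)\in\mathcal G$, $j=1,\ldots,n$, such that the vectors $p_j=\nabla_xU(0,b_j)$ form a basis. Let $W^\pm$ be given by \eqref{eq:W} with $\bar x=0$ and $\sigma=1$. At $x=0$ the minimizer defining $W^\pm(x,b_j)$ is $b_j$, the value is $0$ and the gradient is $\pm p_j$. Therefore, if $\Omega$ is small, the $2n$ functions $W^\pm(\cdot,b_j)$ are sheets on $\bar\Omega$ (take $\nu=0$), and their minimum is negative on $\partial\Omega$. It remains to add a small positive constant to this minimum.
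\end{proof}

\begin{proposition}\label{p:ver}
Let $v\in\bar{\mathcal S}$ be negative on $\partial\Omega$. Set $O=\{v>0\}$ and $\mathcal K=\R^n\setminus O$. Then $\mathcal T_{\mathcal K}=v$ on $O$.
\end{proposition}

\begin{proof}
An element of $\mathcal S$ is locally a minimum of $C^1$ solutions of $H=1$. Hence it is a $1$-Lipschitz function of time along any trajectory in $\bar\Omega$. This property passes to $v$. Since $v=0$ on $\partial O$, we get $\mathcal T_{\mathcal K}\ge v$ on $O$.

Now let $w\in\mathcal S$ satisfy $|w-v|\le\epsilon$, and let $(D_j,\phi_j)$ be its sheets. The compact sets $A_j=\{x\in D_j\,|\,\phi_j(x)=w(x)\}$ cover $\bar\Omega$, and $A_j$ lies in the relative interior of $D_j$. Starting from a point of $A_j$, use the continuous feedback
$$
u=-\nabla N(f_1\cdot\nabla\phi_j,\ldots,f_m\cdot\nabla\phi_j)\in\mathcal B.
$$
Peano's theorem gives a trajectory along which $\phi_j$ decreases at unit rate. Unless it meets $\partial\Omega$ first, it stays in $D_j$ for a positive time independent of the starting point. Recall that $w\le\phi_j$ on $D_j$.

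Repeating this step, we obtain from any $x\in O$ a trajectory with $w(y(t))\le w(x)-t$ up to the time at which it meets $\partial\Omega$. As long as it remains in $O$, we have $0<v(y(t))\le v(x)+2\epsilon-t$. Hence $\mathcal T_{\mathcal K}(x)\le v(x)+2\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Irregularity of the minimum time function}\label{s:4}

Fix $\alpha\in\,]0,1]$ with $\alpha(k+1)>2$. The main step is the following perturbation result.

\begin{proposition}\label{p:notch}
Let $v\in\mathcal S$, let $Q\subset\Omega$ be an open ball and let $\epsilon,L>0$. Then there are $w\in\mathcal S$ and $x_1,x_2\in Q$ such that
$$
\max_{\bar\Omega}|w-v|<\epsilon,\qquad |w(x_2)-w(x_1)|>L|x_2-x_1|^\alpha.
$$
If all the sheets of $v$ have sign $+$, the same is true of $w$.
\end{proposition}

\begin{proof}
Take $x_1\in Q$ and a sheet $(D,\phi)$ of $v$ with $x_1\in D$ and $\phi(x_1)=v(x_1)$. Replacing $U$ by $-U$ if necessary, we may suppose that its sign is $+$. Write $\phi$ as in \eqref{eq:sheet}, with direction $\nu_0$, and set
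$$
\lambda_1=\lambda(x_1),\qquad b_1=b+\lambda_1\nu_0,\qquad a_1=a_\phi(x_1).
$$
Let $\rho,\nu,c,Y$ be given by {\bf (H3)} at $(x_1,a_1)$.

\smallskip
\noindent{\it Step 1: freezing the old maximizer.}
For $\eta>0$, replace $g$ by $g+\eta|\lambda-\lambda_1|$ and call $\tilde\phi$ the resulting function. The maximizer moves by at most $\eta/\Gamma(x)$, and it does not move at $x_1$. Hence $\tilde\phi\to\phi$ and $a_{\tilde\phi}\to a_\phi$ uniformly on $D$ as $\eta\to0$. Condition $(B)$ and the strict inequalities in \eqref{eq:S} hold on compact sets, so they persist for small $\eta$. We can therefore fix $\eta$ so that replacing $\phi$ by $\tilde\phi$ gives $\tilde v\in\mathcal S$ with
$$
|\tilde v-v|<\epsilon/2,\qquad \tilde v(x_1)=\tilde\phi(x_1)=v(x_1).
$$

The function of $a$ whose minimum is $W(x,b_1)$ has zero gradient at $a_1$ when $x=x_1$. For general $x$, its gradient at $a_1$ therefore has length $\rho(x)$. The bounds on its Hessian give
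\begin{gather}
|a(x,b_1)-a_1|\le2\rho(x)/\sigma,\label{eq:a}\\
W(x,b_1)\le W(x_1,b_1)+U(x,a_1)-U(x_1,a_1)-\frac{\rho(x)^2}{4\sigma}.\notag
\end{gather}
By \eqref{eq:dW} and \eqref{eq:a},
$$
|\nu_0\cdot\nabla_bW(x,b_1)-\nu_0\cdot\nabla_bW(x_1,b_1)|\le2|\nu_0|\rho(x).
$$
Let $r>0$ be so small that $2|\nu_0|r\le\eta$, and put $D_r=\{x\in D\,|\,\rho(x)\le r\}$. By concavity, the corner added to $g$ makes $\lambda_1$ the maximizer for every $x\in D_r$. Thus, on $D_r$, we have $|a_{\tilde\phi}-a_1|\le2r$ and
\begin{equation}\label{eq:old}
\tilde\phi(x)\le v(x_1)+U(x,a_1)-U(x_1,a_1)-\frac{\rho(x)^2}{4\sigma}.
\end{equation}
From now on only $r$ varies, and all constants are independent of $r$.

\smallskip
\noindent{\it Step 2: the new sheet.}
Let $W_*$ and $a_*$ be the function \eqref{eq:W} and its minimizer for the sign $+$, the base point $x_1$ and the parameter $\sigma_*=8\sigma$. The lower bound on the Hessian gives $|a_*(x,a_1)-a_1|\le2\rho(x)/\sigma_*$ and
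$$
W_*(x,a_1)\ge U(x,a_1)-U(x_1,a_1)-\rho(x)^2/\sigma_*.
$$
Together with \eqref{eq:old}, this yields
\begin{equation}\label{eq:gap}
v(x_1)+W_*(x,a_1)\ge\tilde\phi(x)+\rho(x)^2/\sigma_*\qquad\text{on }D_r.
\end{equation}

Put
$$
P=\Psi(x_1)-\Psi(x),\qquad \varrho=\nabla_\xi U(x,a_1)-\nabla_\xi U(x_1,a_1),
$$
so that $\|P\|\le1/2$. Solving the quadratic problem in $\xi$, we find
\begin{align}
a_*(x,a_1+\lambda\nu)&=a_*(x,a_1)+\lambda\nu-\lambda(P+\sigma_*)^{-1}P\nu,\label{eq:astar}\\
W_*(x,a_1+\lambda\nu)-\tfrac12r^{2k}\lambda^2&=W_*(x,a_1)+\beta\lambda-\tfrac12\Gamma_*\lambda^2,\notag
\end{align}
where
$$
\beta=\sigma_*\,\nu\cdot(P+\sigma_*)^{-1}\varrho,\qquad
\Gamma_*=r^{2k}-P\nu\cdot\nu+(P+\sigma_*)^{-1}P\nu\cdot P\nu.
$$
By \eqref{eq:flat}, $|P\nu\cdot\nu|\le Cr^{2k+1}$ on $D_r$. Hence, for small $r$,
\begin{equation}\label{eq:Gamma}
\Gamma_*\ge\frac{r^{2k}}2+\frac{|P\nu|^2}{2\sigma_*}\qquad\text{on }D_r.
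\end{equation}
On $D_r$, set $\lambda_*=\beta/\Gamma_*$ and $G=\frac12\Gamma_*\lambda_*^2$, and define
\begin{align*}
\psi(x)&=v(x_1)-\frac{r^2}{2\sigma_*}+\max_\lambda\Big\{W_*(x,a_1+\lambda\nu)-\tfrac12r^{2k}\lambda^2\Big\}\\
&=v(x_1)-\frac{r^2}{2\sigma_*}+W_*(x,a_1)+G(x).
\end{align*}
Finally, let $D_*=\{x\in D_r\,|\,G(x)\le r^2\}$.

We claim that $(D_*,\psi)$ is a sheet. Condition $(A)$ follows from \eqref{eq:Gamma}. The same inequality shows that, on $D_*$,
$$
|\lambda_*|\le2r^{1-k},\qquad |\lambda_*P\nu|\le2\sqrt{\sigma_*}\,r.
$$
Then \eqref{eq:astar} gives $a_\psi=a_{\tilde\phi}+\lambda_*\nu+O(r)$, while \eqref{eq:flat} gives $\lambda_*e_1(x)\nu=O(r)$. So both $\theta$ and $e$ change by $O(r)$ when $a_{\tilde\phi}(x)$ is replaced by $a_\psi(x)$. The points $(x,a_{\tilde\phi}(x))$, $x\in D$, form a compact subset of $\mathcal G$. Hence $(B)$ holds for small $r$.

\smallskip
\noindent{\it Step 3: insertion.}
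Let $w=\min\{\tilde v,\psi\}$ on $D_*$, and $w=\tilde v$ elsewhere. By \eqref{eq:gap},
\begin{equation}\label{eq:above}
\psi\ge\tilde\phi+\frac{\rho^2}{\sigma_*}+G-\frac{r^2}{2\sigma_*}\qquad\text{on }D_*.
\end{equation}
At a point $x\in\partial D_*$ we have $\rho(x)=r$, or $G(x)=r^2$, or $x\in\partial D$. In the first two cases \eqref{eq:above} gives $\psi(x)>\tilde\phi(x)\ge\tilde v(x)$. In the third case $\psi(x)>\tilde v(x)$ for small $r$, because $\tilde\phi-\tilde v$ is bounded below by a positive constant on $\partial D$. The boundary inequalities for the other sheets remain true since $w\le\tilde v$. Therefore $w\in\mathcal S$. Also, \eqref{eq:above} gives $0\le\tilde v-w\le r^2/(2\sigma_*)$, so that $|w-v|<\epsilon$ for small $r$.

\smallskip
\noindent{\it Step 4: the difference quotient.}
We have $x_1\in D_*$ and $w(x_1)=v(x_1)-r^2/(2\sigma_*)$. Let $x_2=c(s)$ with $s=2r^{k+1}$. For small $r$, we have $x_2\in Q$ and $|x_2-x_1|\le Cr^{k+1}$. By \eqref{eq:curve}, at $x_2$
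$$
P=0,\qquad\varrho=sY,\qquad\beta=s,\qquad\Gamma_*=r^{2k},\qquad \frac{\beta^2}{2\Gamma_*}=2r^2.
$$
Thus $x_2\notin D_*$, and $w(x_2)=\tilde v(x_2)$. Since $\tilde v$ is Lipschitz continuous near $x_1$,
$$
\frac{w(x_2)-w(x_1)}{|x_2-x_1|^\alpha}\ge\frac{r^2/(2\sigma_*)-C'r^{k+1}}{(Cr^{k+1})^\alpha}.
$$
The right-hand side tends to $+\infty$ as $r\to0$, because $k+1\ge\alpha(k+1)>2$.
\end{proof}

\begin{theorem}\label{t:abstract}
Let $\mathcal B$ be regular, assume {\bf (H1)}--{\bf (H3)} and let $2/(k+1)<\alpha\le1$. Then the functions which are not $\alpha$-H\"older continuous on any nonempty open subset of $\Omega$ are residual in $\bar{\mathcal S}$. Moreover, there is a nonempty open set $O\Subset\Omega$ such that, for $\mathcal K=\R^n\setminus O$, the function $\mathcal T_{\mathcal K}$ is not $\alpha$-H\"older continuous on any nonempty open subset of $O$.
\end{theorem}

\begin{proof}
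Let $Q\subset\Omega$ be a ball with rational center and radius, and let $L$ be a positive integer. The elements of $\bar{\mathcal S}$ whose $\alpha$-H\"older seminorm on $Q$ is at most $L$ form a closed set. By Proposition \ref{p:notch}, this set has empty interior in $\bar{\mathcal S}$. This proves the first assertion.

By Baire's theorem, we can choose $v$ in the residual set so close to the function $v_0$ of Lemma \ref{l:start} that $v(0)>0$ and $v<0$ on $\partial\Omega$. Proposition \ref{p:ver} gives the second assertion.
\end{proof}

\section{A linear system with polynomial trajectories}\label{s:5}

To obtain \eqref{eq:flat}, we shall need a function which is bounded by a multiple of $\rho$ and whose derivative along one of the vector fields is a weighted sum of squares. It will come from a linear equation whose stiffness varies with a parameter while all its solutions remain polynomial. In this section $\partial=d/d\tau$.

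\begin{lemma}\label{l:L}
There are an integer $D_0\ge1$ and an operator acting on $\R^2$-valued functions,
$$
L_\mu=\partial^{10}-\mu\,\partial^8+\sum_{j=0}^7C_j(\mu,\tau)\partial^j,
$$
where the $C_j$ are $2\times2$ matrices polynomial in $(\mu,\tau)$, with the following property. For all $\mu\in\R$ and $d\ge0$, if $L_\mu y$ is a polynomial of degree at most $d$, then $y$ is a polynomial of degree at most $d+D_0$.
\end{lemma}

\begin{proof}
Call an operator tame if it has the last property for some $D_0$. Products of tame operators are tame. The matrices
$$
E_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad E_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad E_3=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}
$$
have square zero and form a basis of the traceless matrices. For any polynomial $c(\mu,\tau)$ and any $j\ge1$, the operator $\partial^j-cE_i$ is tame, since $E_i$ is strictly triangular in a suitable basis.

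Let $T=I+\tau E_1$, so that $T^{-1}=I-\tau E_1$. Then
$$
T(\partial-2\mu E_2)T^{-1}=\partial-M_0,\qquad M_0=T(E_1+2\mu E_2)T^{-1},
$$
is tame as well. We have $\tr M_0=0$ and $M_0^2=2\mu I$. Write $-M_0=M_1+M_2+M_3$, where $M_i$ is a polynomial multiple of $E_i$. Since the four matrices add up to zero,
$$
(\partial-M_0)(\partial-M_1)(\partial-M_2)(\partial-M_3)=\partial^4+S\partial^2+\text{lower order terms},
$$
with $S=\sum_{i<j}M_iM_j-\sum_jj\,\partial_\tau M_j$. Furthermore,
$$
\tr S=\tfrac12\tr\Big(\sum_iM_i\Big)^2-\tfrac12\sum_i\tr M_i^2=-2\mu.
$$
Hence $S+\mu I=S_1+S_2+S_3$, where $S_i$ is a polynomial multiple of $E_i$. Multiplying the above product by $(\partial^2-S_1)(\partial^2-S_2)(\partial^2-S_3)$, we obtain $L_\mu$.
\end{proof}

We pass to first order form. For $z=(z_0,\ldots,z_9)\in(\R^2)^{10}$ and $q\in\R^2$, put
$$
Jz=(z_1,\ldots,z_9,0),\qquad\iota q=(0,\ldots,0,q),\qquad\bar z=(z_0,\ldots,z_8).
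$$
With $\hat y=(y,\partial y,\ldots,\partial^9y)$, we can write
$$
L_\mu y=\partial^{10}y-A_\mu(\tau)\hat y.
$$
Here $A_\mu z$ does not depend on $z_9$, and $\partial_\mu A_\mu z-z_8$ depends neither on $z_8$ nor on $z_9$. For a constant $\Lambda>0$, define the quadratic forms in $z$
\begin{align*}
\chi_\mu(\tau,z)&=z_9\cdot\partial_\mu A_\mu(\tau)z+\Lambda\tau|\bar z|^2,\\
q_\mu(\tau,z)&=\partial_\tau\chi_\mu+\nabla_z\chi_\mu\cdot(J+\iota A_\mu)z.
\end{align*}
Observe that
\begin{equation}\label{eq:chi}
\nabla_{z_9}\chi_\mu=\partial_\mu A_\mu z.
\end{equation}

\begin{lemma}\label{l:sos}
There are $\Lambda,\kappa>0$ and an integer $p$ such that, for every $|\mu|\le1$, we have $q_\mu(0,z)\ge|z|^2/2$ and
\begin{equation}\label{eq:sos}
q_\mu(\tau,z)=|\ell^1_\mu(\tau,z)|^2+(1-\kappa^2\tau^2)|\ell^2_\mu(\tau,z)|^2,
\end{equation}
where $\ell^1_\mu,\ell^2_\mu$ are $\R^p$-valued polynomials in $(\tau,z)$ of degree bounded independently of $\mu$.
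\end{lemma}

\begin{proof}
By the structure of $A_\mu$,
$$
q_\mu(0,z)\ge|z_9|^2+\Lambda|\bar z|^2-C|z||\bar z|,
$$
with $C$ independent of $\Lambda$ and of $\mu\in[-1,1]$. The first assertion follows for large $\Lambda$, which we now fix.

The difference $q_\mu(\tau,z)-q_\mu(0,z)$ is a finite sum of monomials $c(\mu)\tau^jXX'$, where $j\ge1$, $c$ is a polynomial, and $X,X'$ are scalar coordinates of $z$. For $s=\pm(\kappa\tau)^j$ we have
$$
2sXX'+X^2+X'^2=(X+sX')^2+(1-\kappa^2\tau^2)\sum_{i=0}^{j-1}\big((\kappa\tau)^iX'\big)^2.
$$
Choose the sign to be that of $c(\mu)$, multiply by $|c(\mu)|/(2\kappa^j)$ and add over all the monomials. We see that $q_\mu$ is the sum of an expression of the form \eqref{eq:sos} and of
$$
q_\mu(0,z)-\sum\frac{|c(\mu)|}{2\kappa^j}(X^2+X'^2).
$$
For large $\kappa$ this last quadratic form is positive for all $|\mu|\le1$. It is then a sum of twenty squares of linear forms.
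\end{proof}

\section{Applications}\label{s:6}

\subsection{The vector fields and the control set}
Fix $k\ge2$. Let $\mathcal P$ be the space of $\R^2$-valued polynomials in $\tau$ of degree at most $D_1=20D_0+\deg_\tau A$. By Lemma \ref{l:L}, for every $\mu$,
\begin{equation}\label{eq:onto}
L_\mu\mathcal P\ \text{ contains all polynomials of degree at most }D_1-D_0.
\end{equation}
For $\theta=(\mu,\gamma)\in\R\times\mathcal P$, set
$$
\omega_\theta(\tau,z)=A_\mu(\tau)z+L_\mu\gamma(\tau).
$$
We take $m=4+2p$ and group the controls as
$$
u=(u_0,u_1,u_2,u_3,u_4)\in\R\times\R\times\R^2\times\R^p\times\R^p.
$$
From now on $\tau$ is a state variable, and a prime denotes the derivative along trajectories. Consider the system
\begin{equation}\label{eq:sys}
\begin{cases}
\tau'=u_0,\\
z'=u_0Jz+\iota u_2,\\
V(\theta)'=\big(1-\frac12\tau^2-\frac12|\omega_\theta|^2\big)u_0+\tau u_1+\omega_\theta\cdot u_2,\\
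(F\cdot\xi)'=\xi^1\cdot u_3+\xi^2\cdot u_4,\\
(\Psi\xi\cdot\xi)'=\big(|\xi^1|^2+(1-\kappa^2\tau^2)|\xi^2|^2\big)u_0.
\end{cases}
\end{equation}
The last three lines are read as follows. The right-hand side of the third line is a polynomial in $\theta$, and the state $V$ ranges over the polynomials in $\theta$ of at most that degree. Next, let $\Xi$ be the space of polynomial maps
$$
\xi=(\xi^1,\xi^2):(\tau,z,V)\longmapsto\R^p\times\R^p
$$
of degree at most $D_2$, where $D_2$ will be chosen below in terms of $k$. We give $\mathcal P$ and $\Xi$ arbitrary Euclidean structures, and $\R\times\mathcal P$ the product structure. The states $F$ and $\Psi$ are a vector of $\Xi$ and a symmetric operator on $\Xi$. The last two lines are imposed for every $\xi\in\Xi$, with $\xi$ evaluated at the current $(\tau,z,V)$ on the right.

This is a finite-dimensional polynomial system. It is triangular for the ordering $\tau,z_9,\ldots,z_0,V,F,\Psi$. Let $f_1,\ldots,f_m$ be the H\"ormander vector fields on $\R^n$ given by Lemma \ref{l:orbit}. Through $\Pi$, we regard $\tau,z,V,F,\Psi$ as polynomial functions on $\R^n$. They vanish at $0$ and satisfy \eqref{eq:sys} along trajectories.

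Define $U$ by \eqref{eq:U}. Then $U'=h_0u_0+e\cdot(u_1,u_2,u_3,u_4)$, where
\begin{equation}\label{eq:h}
\begin{gathered}
e=(h_1,h_2,h_3,h_4)=(\tau,\omega_\theta,\xi^1,\xi^2),\\
h_0=\wp(e):=1-\tfrac12|e|^2+\tfrac12\kappa^2h_1^2|h_4|^2.
\end{gathered}
\end{equation}
The map $e(x,a)$ has the form required in Section \ref{s:3}, with $e_1(x)\xi=(0,0,\xi^1,\xi^2)$.

The function $\wp(e)-\sqrt{1-|e|^2}$ is even and vanishes to fourth order at $0$. Let $\vartheta$ be a smooth even cutoff function, equal to $1$ for $|e|\le1$ and to $0$ for $|e|\ge2$. For small $\delta>0$, put
$$
\wp_\delta(e)=\sqrt{1-|e|^2}+\vartheta(e/\delta)\big(\wp(e)-\sqrt{1-|e|^2}\big).
$$
The second term has $C^3$ norm $O(\delta)$. Hence $\{h_0=\pm\wp_\delta(e)\}$ is a smooth symmetric hypersurface of $\R^m$ which tends to the unit sphere in $C^3$ as $\delta\to0$. For small $\delta$ it has positive principal curvatures, so it is the unit sphere of a norm $N_\delta$. Let $\mathcal B_\delta$ be the control set with support function $N_\delta$. It is regular, and
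\begin{equation}\label{eq:close}
\|N_\delta-1\|_{C^3(\mathbb S^{m-1})}\longrightarrow0\qquad\text{as }\delta\to0.
\end{equation}

\begin{proposition}\label{p:hyp}
If $D_2$ is large enough, then {\bf (H1)}--{\bf (H3)} hold for $\mathcal B=\mathcal B_\delta$ and every small $\delta>0$.
\end{proposition}

\begin{proof}
Assumption {\bf (H1)} follows from \eqref{eq:h}, since $\wp_\delta=\wp$ for $|e|\le\delta$.

We turn to {\bf (H3)}. Let $a_1=(\theta_1,\xi_1)$ with $\theta_1=(\mu,\gamma_1)$, so that $|\mu|<1$, and write $\omega=\omega_{\theta_1}$. Let $\mathcal I$ be the space of functions on $\R^n$ spanned by the constants and by the components of $\nabla_\theta V(\cdot,\theta_1)$. Every $I\in\mathcal I$ is an affine function of the state $V$ and satisfies
\begin{equation}\label{eq:I}
|I(x)-I(x_1)|\le C\rho(x).
\end{equation}
Differentiate the third line of \eqref{eq:sys} with respect to $\theta$. For every $(\dot\mu,\dot\gamma)\in\R\times\mathcal P$, we get an element $I\in\mathcal I$ with
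\begin{equation}\label{eq:dI}
I'=\big(\dot\mu\,\partial_\mu A_\mu(z-\hat\gamma_1)+L_\mu\dot\gamma\big)\cdot(u_2-\omega u_0).
\end{equation}

Let $\gamma$ solve $L_\mu\gamma=L_\mu\gamma_1$ with $\hat\gamma(\tau(x_1))=z(x_1)$. By Lemma \ref{l:L}, $\gamma-\gamma_1$ is a polynomial of degree at most $D_0$. The function $Z=z-\hat\gamma(\tau)$ vanishes at $x_1$ and satisfies
\begin{equation}\label{eq:Z}
Z'=u_0(J+\iota A_\mu)Z+\iota(u_2-\omega u_0).
\end{equation}
Let $R(\tau)$ be the fundamental matrix of $J+\iota A_\mu(\tau)$, with $R(0)$ the identity. Its entries are polynomials of degree at most $D_0$. Its determinant is $1$, because $J+\iota A_\mu$ is traceless. So the entries of $R^{-1}$ have degree at most $19D_0$. Moreover,
$$
(R^{-1}Z)'=R^{-1}\iota\,(u_2-\omega u_0).
$$
By \eqref{eq:onto} and \eqref{eq:dI} with $\dot\mu=0$, the components of $R^{-1}Z$ belong to $\mathcal I$. Hence \eqref{eq:I} gives $|Z|\le C\rho$ for $|x|\le1$.

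The polynomial $\partial_\mu A_\mu(\hat\gamma_1-\hat\gamma)$ also lies in $L_\mu\mathcal P$, by \eqref{eq:onto}. Using \eqref{eq:dI} with $\dot\mu=1$, we find $I\in\mathcal I$ such that
$$
I'=\partial_\mu A_\mu Z\cdot(u_2-\omega u_0),\qquad I(x_1)=0.
$$
Set $\zeta=\chi_\mu(\tau,Z)-I$. From \eqref{eq:chi}, \eqref{eq:Z} and \eqref{eq:I} we obtain
\begin{equation}\label{eq:zeta}
\zeta'=q_\mu(\tau,Z)\,u_0,\qquad |\zeta|\le C\rho\quad\text{for }|x|\le1.
\end{equation}
Now define
$$
\nu=\zeta^k\,\big(\ell^1_\mu(\tau,Z),\ell^2_\mu(\tau,Z)\big).
$$
This is a polynomial in $(\tau,z,V)$ whose degree is bounded in terms of $k$ only. We take $D_2$ to be such a bound, so that $\nu\in\Xi$. The first inequality in \eqref{eq:flat} follows from \eqref{eq:zeta}. By \eqref{eq:sys}, \eqref{eq:sos} and \eqref{eq:zeta},
$$
(\Psi\nu\cdot\nu)'=\zeta^{2k}q_\mu(\tau,Z)\,u_0=\zeta^{2k}\zeta'.
$$
Therefore
$$
(\Psi(x)-\Psi(x_1))\nu\cdot\nu=\frac{\zeta(x)^{2k+1}}{2k+1},
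$$
which gives the second inequality in \eqref{eq:flat}.

To construct the curve $c$, we first check that $\nu$ is not identically zero on $\R^n$. Starting from $0$ and using only the control $u_2$, we reach a point where $\tau=0$ and $Z\ne0$. There $q_\mu(\tau,Z)>0$. Thus $\zeta$ is not constant, by \eqref{eq:zeta}, and $(\ell^1_\mu,\ell^2_\mu)(\tau,Z)$ is not identically zero. Both are polynomials on $\R^n$, so $\nu\not\equiv0$.

It follows that, for some scalar component $\nu_j$ and some possibly empty word,
$$
f_{i_1}\cdots f_{i_l}\nu_j(x_1)\ne0.
$$
Otherwise, by analyticity, $\nu$ would vanish along all trajectories from $x_1$ with piecewise constant control, hence everywhere. Since $\nu$ depends only on $(\tau,z,V)$, the word involves only the fields associated with $u_0,u_1,u_2$. Let $X$ be the field associated with the $j$-th component of $(u_3,u_4)$. No coefficient in \eqref{eq:sys} depends on $F$. By induction, the bracket
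$$
[f_{i_1},[\ldots,[f_{i_l},X]\ldots]]
$$
annihilates $\tau,z,V,\Psi$ and maps $F\cdot\xi$ to $f_{i_1}\cdots f_{i_l}\xi_j$, which is a function of $(\tau,z,V)$. Along its integral curve through $x_1$, only $F$ moves, with a constant velocity $Y$ such that $Y\cdot\nu\ne0$. Rescaling the parameter gives \eqref{eq:curve}.

Finally, we prove {\bf (H2)}. Suppose that a tangent vector at $0$ annihilates $U(\cdot,a)$ for all small $a$. Since $U$ is polynomial in $a$, the vector annihilates $V$, $F$ and $\Psi$. It annihilates $\tau$, because $\tau=\Psi\xi\cdot\xi$ when $\xi^1$ is a constant unit vector and $\xi^2=0$. The argument above, for $x_1=0$ and $a_1=0$, shows that $R(\tau)^{-1}z$ is an affine function of $V$. So the vector annihilates $z$ too. As $\Pi$ is an immersion, the vector is zero.
\end{proof}

\subsection{The main result and two consequences}

\begin{theorem}\label{t:main}
For every $\alpha\in\,]0,1]$ there are integers $n,m$ and polynomial vector fields $f_1,\ldots,f_m$ on $\R^n$, satisfying H\"ormander's condition and generating a nilpotent Lie algebra, with the following property. For every $\epsilon>0$ there are a regular symmetric control set $\mathcal B$, whose support function satisfies
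$$
\|N-1\|_{C^3(\mathbb S^{m-1})}<\epsilon,
$$
and a closed target $\mathcal K$ with nonempty bounded complement, such that $\mathcal T_{\mathcal K}$ is not $\alpha$-H\"older continuous on any nonempty open subset of $\R^n\setminus\mathcal K$. In particular,
$$
\sing\supp_{Lip}\mathcal T_{\mathcal K}=\R^n\setminus\mathcal K.
$$
\end{theorem}

\begin{proof}
Choose $k$ with $\alpha(k+1)>2$, and then $\delta$ according to \eqref{eq:close}. By Proposition \ref{p:hyp}, Theorem \ref{t:abstract} applies.
\end{proof}

The vector fields above need not be linearly independent at every point. This is not the cause of the irregularity, as the next statement shows.

\begin{corollary}
For every $\alpha\in\,]0,1]$ there is a free Carnot group $\mathbb G$ with the following property. There are left-invariant sub-Finsler metrics on $\mathbb G$, given by regular symmetric control sets arbitrarily close to the ball in the sense of \eqref{eq:close}, for which the distance from some nonempty proper closed set is not $\alpha$-H\"older continuous, in coordinates, near any point outside that set.
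\end{corollary}

\begin{proof}
Let $\mathbb G$ be the free Carnot group with $m$ generators and the same step as the Lie algebra in Theorem \ref{t:main}. It acts transitively on $\R^n$ on the right. The orbit map $\pi:\mathbb G\to\R^n$ is a surjective submersion which sends the left-invariant generators to the $f_i$. Hence the distance from $\pi^{-1}(\mathcal K)$, for the metric with unit ball $\mathcal B$, equals $\mathcal T_{\mathcal K}\circ\pi$. If this function were $\alpha$-H\"older continuous near a point, composition with a smooth local section of $\pi$ would give the same property for $\mathcal T_{\mathcal K}$ near the image of that point.
\end{proof}

The construction also applies to an equation with drift whose Hamiltonian is exactly quadratic.

\begin{corollary}
For every $\alpha\in\,]0,1]$ there are real-analytic vector fields $X_0,\ldots,X_{m-1}$ on a ball $\Omega$ of some $\R^n$, which together satisfy H\"ormander's condition, and a continuous viscosity solution of
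\begin{equation}\label{eq:quad}
X_0v+\frac12\sum_{i=1}^{m-1}(X_iv)^2=1\qquad\text{in }\Omega
\end{equation}
which is not $\alpha$-H\"older continuous on any nonempty open set.
\end{corollary}

\begin{proof}
Take $\Omega$ so small that $|\kappa\tau|<1$ on $\bar\Omega$. Let $X_0$ be the field associated with $u_0$. Let the other $X_i$ be the remaining fields, those associated with $u_4$ being multiplied by $\sqrt{1-\kappa^2\tau^2}$. By \eqref{eq:h}, every $U(\cdot,a)$ solves \eqref{eq:quad}, and so does every sheet of sign $+$.

The Hamiltonian in \eqref{eq:quad} is convex. Hence the elements of $\mathcal S$ made of such sheets, being locally minima of finitely many $C^1$ solutions, are viscosity solutions, and so are their uniform limits (see \cite{BCD}). This class is nonempty, by the proof of Lemma \ref{l:start}. In view of the last assertion of Proposition \ref{p:notch}, the category argument of Theorem \ref{t:abstract} applies to its closure.
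\end{proof}

\begin{remark}
The exclusion of the Euclidean ball is inherent in this construction. The map $(x,a)\mapsto(h_0,e)$ in \eqref{eq:h} is polynomial and nonconstant, and such a map cannot send an open set into a sphere. We do not know whether, for the Euclidean ball and arbitrary $n$ and $m$, the minimum time function of every closed target is locally Lipschitz continuous on a dense open set. By Theorem \ref{t:main}, a proof of that statement would have to use a property of the ball which is lost under $C^3$-small perturbations.
\end{remark}

\end{document}
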